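\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Private Federated Learning with Smooth Convex Losses:\\ Near-Optimal Accuracy, Communication and Computation at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A battery-powered device that takes part in federated learning spends energy on messages and gradients, and it spends a privacy budget as well. We ask whether privacy against an untrusted server increases the energy that is needed. Consider $M$ devices with arbitrary data distributions and $n$ records each, where $n$ is at least logarithmic in the problem size. The losses are convex, $G$-Lipschitz and $L$-smooth on $\R^d$, and the benchmark is the best model of norm at most $D$. Under $\rho$-zero-concentrated differential privacy with $\rho\le1$, the minimax rate is $\alpha=GD(1/\sqrt{Mn}+\sqrt d/(n\sqrt{M\rho}))$. For every $L\le G^2/\alpha$, we give one protocol that reaches excess risk $\widetilde O(\alpha)$ with $\widetilde O(1+\sqrt{LD^2/\alpha})$ rounds, $\widetilde O(d)$ numbers per message, and $\widetilde O(1)$ gradient evaluations per record. Up to logarithms, these are the costs of non-private accelerated minibatch SGD. Earlier private methods lose a polynomial factor in one of these quantities once $LD/G$ is polynomially large. We also prove matching lower bounds for first-order protocols that read records in order, in high dimension and with at least two devices. In that setting they determine the best accuracy under a joint resource and privacy budget, up to logarithms. The main tool is a time-reversal inequality for correlated noise that remains valid when iterates are revised after their first release.
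\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

Sensors and other Internet of things (IoT) devices collect sensitive data and run on small batteries. When they train a shared model, each exchange with the server and each gradient evaluation uses energy. Each message also reveals something about the records behind it.

Hu, Guo, Ratazzi and Gong \cite{hu} formulated the resulting design problem: minimize the learning error subject to a resource budget and a privacy budget at every device. They approached it by tuning an error bound for one scheme, noisy SGD with periodic averaging. This leaves open what the best scheme can achieve, and whether the two budgets compete at all.

There is a reason to expect that they do. Suppose that a device splits its $n$ records among $R$ rounds and protects each message with independent noise. Every message then averages only $n/R$ records, and the final privacy error is $\sqrt R$ times the optimum. The device can remove this factor by using each record in many rounds, which costs computation. It can also use fewer rounds, which leaves an optimization error of order $LD^2/R^2$. Variance reduction avoids the conflict when the smoothness constant $L$ is of order $G/D$ \cite{ztc,reshef,cgt}, but those guarantees deteriorate as $L$ grows.

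We show that the conflict can be avoided for all $L\le G^2/\alpha$, where $\alpha$ is the minimax rate. The upper end of this range is the smoothness obtained by smoothing an arbitrary Lipschitz convex loss to accuracy $\alpha$.

Our protocol, \emph{differentially private sliding path refinement} (DP-SPR), moves the model along a smooth curve with about $R$ coefficients. Each record is evaluated at one random point of the curve, and the devices transmit only coefficients. A coefficient is released several times with geometrically shrinking noise and is then frozen. The noise that remains is correlated in time, with a covariance matched to the filter that converts gradients into coefficients. This matching yields a volume-preserving time reversal, and an entropy comparison then shows that the effect of the noise does not grow with $R$.

The contributions are as follows. They concern convex, Lipschitz and smooth losses on $\R^d$, with $\rho\le1$ and at least logarithmically many records per device.
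\begin{itemize}
\item DP-SPR is $\rho$-zCDP against the server. It uses $\widetilde O(R)$ rounds, $\widetilde O(d)$ numbers per message, and $\widetilde O(1)$ gradient evaluations per record (Section~\ref{sec:design}).
\item For arbitrary device distributions, its excess risk is
\[
\widetilde O\Big(\frac{LD^2}{R^2}+GD\gamma_n+LD^2\gamma_n^2\Big),
\qquad
\gamma_n:=\frac1{\sqrt{Mn}}+\frac{\sqrt d}{n\sqrt{M\rho}}
\]
(Theorem~\ref{thm:risk}). With $\alpha=GD\gamma_n$, the last term is at most $\alpha$ whenever $L\le G^2/\alpha$.
\item We solve the design problem up to logarithms over all first-order protocols that read records in order, under the conditions on dimension, smoothness and budgets in Theorem~\ref{thm:design}. The optimum is the sum of a term that depends on communication and a term that depends on data and privacy.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:back} gives background. Section~\ref{sec:model} describes the system and the protocol. Section~\ref{sec:design} accounts for resources and privacy, and Section~\ref{sec:conv} proves the risk bound. Section~\ref{sec:solution} solves the design problem, and Section~\ref{sec:conc} concludes.

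\section{Related Works}\label{sec:related}

Lowy and Razaviyayn \cite{lowy} identified the optimal rate without a trusted server. Gao et al.\ \cite{gao} attained it for heterogeneous devices in the accelerated number of rounds, with polynomially many gradient evaluations per record. Reshef and Levy \cite{reshef} use one pass and $n$ rounds, and their error scales with $G+LD$ in place of $G$, as in \cite{ztc}.

For a single trusted machine, Feldman, Koren and Talwar \cite{fkt} use one pass throughout our range of $L$. Their method takes $n$ sequential steps and hides its intermediate iterates. Choquette-Choo, Ganesh and Thakurta \cite{cgt} obtain one pass together with the accelerated number of batches when $L=O(G/D)$, and they leave less smooth losses open. Menart and Nikolov \cite{menart} prove that, for nonsmooth losses, privatizing each minibatch separately forces extra gradient evaluations. Table~\ref{tab} compares the upper bounds. To our knowledge, our guarantee is new even for $M=1$, with rounds read as sequential batches. Several of these works allow a constraint set, which we do not.

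\begin{table}[ht]
\centering
\caption{Upper bounds without logarithms, for $G=D=1$, constant privacy budget, $d=\Theta(n)$, $\alpha=(Mn)^{-1/2}$ and $1\le L\le1/\alpha$.}\label{tab}
\begin{tabular}{lcccl}
\toprule
Method & Excess risk & Rounds or batches & Total gradients & Restriction\\
\midrule
\cite{fkt} & $\alpha$ & $n$ & $n$ & $M=1$\\
\cite{cgt} & $\alpha$ & $\sqrt{1/\alpha}$ & $n$ & $M=1$, $L=O(1)$\\
\cite{reshef} & $L\alpha+L/n$ & $n$ & $Mn$ & \\
\cite{gao} & $\alpha$ & $\sqrt{L/\alpha}$ & $(Mn)^{9/8}L^{1/4}+M\sqrt{L/\alpha}$ & \\
DP-SPR & $\alpha$ & $\sqrt{L/\alpha}$ & $Mn$ & unconstrained\\
\bottomrule
\end{tabular}
\end{table}

We borrow several ideas. Correlated noise in private training comes from \cite{kairouz,denisov}, and geometrically shrinking noise from \cite{huang}. Evaluating gradients at running averages is the anytime online-to-batch conversion \cite{cutkosky}. Filtering positions and applying the adjoint filter to forces resembles the mollified impulse method \cite{mollified}. Picard iteration is used for parallel sampling in \cite{shenlee}. Our matching condition is a fluctuation--dissipation relation \cite{kubo}, and the reversal argument is modeled on those of Jarzynski and Crooks \cite{jarzynski,crooks}. The main new step is a reversal that tolerates lookahead and inexact solutions (Lemma~\ref{lem:reverse}), which is what permits few rounds and short messages together. The lower bounds adapt known arguments \cite{cai,arjevani,ws}.

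\section{Background}\label{sec:back}

We write $|\cdot|$ for the Euclidean norm on $\R^d$, $\|\cdot\|$ for the Euclidean norm of a sequence of vectors, and $\|x\|_A^2=\ip{x}{Ax}$.

\subsection{Zero-Concentrated Differential Privacy}

\begin{definition}[\cite{bun}]
A protocol is $\rho$-zCDP if, whenever one record at one device is replaced, the R\'enyi divergence of every order $\lambda>1$ between the two laws of the full transcript is at most $\lambda\rho$.
\end{definition}

This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy for every $\delta>0$ \cite{bun}.

A \emph{shear} adds to each block of coordinates a measurable function of the strictly earlier blocks, in some fixed order. By Fubini's theorem, a shear is a bijection that preserves Lebesgue measure. The next lemma is a form of known facts about adaptive Gaussian mechanisms \cite{denisov,fz}.

\begin{lemma}\label{lem:gauss}
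Let $(Z^0,\dots,Z^T)$ be centered Gaussian with nonsingular covariance $V$. Let $Y^r=f^r(Y^0,\dots,Y^{r-1})+Z^r$, and define $Y'$ in the same way from $f'$. If $\|f(y)-f'(y)\|_{V^{-1}}^2\le2\rho$ for every $y$, then the R\'enyi divergence of order $\lambda$ between $Y$ and $Y'$ is at most $\lambda\rho$.
\end{lemma}

\begin{IEEEproof}
Let $\varphi$ be the density of $Z$. The map $y\mapsto y-f(y)$ is a shear, so $Y$ has density $\varphi(y-f(y))$. Completing the square gives
\[
\varphi(y-f)^\lambda\varphi(y-f')^{1-\lambda}
=\varphi\big(y-\lambda f-(1-\lambda)f'\big)\,e^{\lambda(\lambda-1)\|f-f'\|_{V^{-1}}^2/2}.
\]
The first factor on the right integrates to one, again by a shear.
\end{IEEEproof}

\subsection{Finite Differences}

For a sequence or function $f$, put
\[
\partial f(t)=f(t+1)-f(t),\quad
\sD_0f(t)=\tfrac12\big(f(t+1)-f(t-1)\big),\quad
\Delta f(t)=f(t+1)-2f(t)+f(t-1).
\]
The central difference of order $2b$ is
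\[
\sD=\mathsf E\,\sD_0,\qquad \mathsf E=\sum_{k=0}^{b-1}\frac{(k!)^2}{(2k+1)!}(-\Delta)^k .
\]
It differentiates the polynomial that interpolates $f$ at $t-b,\dots,t+b$. The classical remainder formula \cite{hildebrand} and the inequality $(k!)^2/(2k+1)!\le4^{-k}$ give
\begin{equation}\label{eq:fd}
|\sD f(t)-f'(t)|\le4^{-b}\sup|f^{(2b+1)}| .
\end{equation}
The operator $\sD$ is antisymmetric. The operator $\mathsf E$ is symmetric, its kernel has $\ell_1$ norm at most $b$, and its Fourier symbol lies in $[1,b]$.

\section{Federated Learning in IoT Networks}\label{sec:model}

Device $m\in\{1,\dots,M\}$ holds $n$ records drawn from its own distribution $P_m$, and all records are independent. Each loss $l(\cdot;z)$ is convex, $G$-Lipschitz and $L$-smooth on $\R^d$. The risk, assumed finite, is
\[
\cL(\theta)=\frac1M\sum_{m=1}^M\E_{z\sim P_m}\,l(\theta;z).
\]
The \emph{excess risk} of an output $\hat\theta$ is $\E\cL(\hat\theta)-\min_{|u|\le D}\cL(u)$. Hu et al.\ use the empirical risk, while we follow \cite{lowy,gao} and use the population risk. Throughout, $0<\rho\le1$, $\cN=2+Mnd/\rho$, and $\widetilde O$ hides a fixed power of $\log\cN$.

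\subsection{Parameters}

Rescaling makes $G=D=1$ and replaces $L$ by $LD/G$. We use this normalization in the protocol and in all proofs. Write $\gamma=\gamma_n$. If $\gamma>1$ or $L\gamma^2>1$, the protocol outputs $0$, which has excess risk at most $1$. Otherwise let $b=\lceil a_0\log\cN\rceil$, assume $n\ge6b$, and for a given integer $R\ge1$ set
\[
J=\min\Big\{R,\Big\lfloor\frac{Mn}{6b}\Big\rfloor\Big\},\quad
\tau=\Big\lfloor\frac{Mn}{6bJ}\Big\rfloor,\quad
\mu=b^{a_2}\Big(\gamma+L\gamma^2+\frac L{J^2}\Big),\quad
\eta=\frac1{\mu J^2},\quad
\sigma=b^{a_1}\frac\eta\tau\sqrt{\frac M\rho}.
\]
The large absolute constants $a_1,a_2,a_0$ are chosen in this order.

We write $X\lesssim Y$ if $X\le b^cY$ for a constant $c$ that does not depend on $a_2$ or $a_0$. Since $J\tau\ge Mn/(12b)$ and $L\gamma/J\le L\gamma^2+L/J^2$,
\begin{equation}\label{eq:par}
\frac1{J\tau}\lesssim\gamma^2,\qquad
\frac{L\gamma}J\le b^{-a_2}\mu,\qquad
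\sigma\sqrt d\lesssim\frac\gamma{\mu J}\le\frac1J,\qquad
L(\eta+\sigma\sqrt d)\lesssim b^{-a_2}.
\end{equation}

\subsection{Matched Filters}

Sequences are indexed cyclically by $\{-4J-20b,\dots,4J+20b\}$, a set of size $P\lesssim J$. A kernel is identified with its convolution operator, and a hat denotes its Fourier symbol. With $T_h(k)=(h-|k|)_+$, define
\[
\Sigma=\sum_{h\in\{1,2,4,\dots\},\ h\le J}\frac{T_h*T_h}h,\qquad
\Gamma_0(k)=-(\sD_0\Sigma)(k)\,\mathbf 1_{k>0},\qquad
\Gamma=\mathsf E\,\Gamma_0 .
\]
The noise will have covariance proportional to $\Sigma$, and $\Gamma$ will convert gradients into coefficients. For each of the $P$ frequencies $\omega\in(-\pi,\pi]$, put $s(\omega)=2|\sin(\omega/2)|$ and $\vartheta(\omega)=\min\{J,1/s(\omega)\}$. Note that $|\hat\partial|=s$.

\begin{lemma}\label{lem:filter}
The filters have the following properties.
\begin{enumerate}
\item $\Gamma-\Gamma\tran=-\sD\Sigma$ and $\Sigma\succeq\mathrm{Id}$.
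\item $\Gamma(k)=0$ unless $-b\le k\le2J+b$, and $|\Gamma(k)|\lesssim1+|k|$.
\item $\hat\Sigma$ is within absolute constant factors of $\vartheta^3$. Moreover, $|\hat\Gamma|\lesssim\vartheta^2$ and $\sum_\omega\vartheta(\omega)\lesssim J$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The kernel $\sD_0\Sigma$ is odd, so $\Gamma_0-\Gamma_0\tran=-\sD_0\Sigma$. Every summand $\Sigma_h=T_h*T_h/h$ is positive semidefinite, and $\Sigma_1=\mathrm{Id}$. This proves 1).

The kernel $\Delta\Sigma_h=(T_h(\cdot-h)+T_h(\cdot+h)-2T_h)/h$ is bounded by $2$ and has total variation at most $8$. Hence $|\sD_0\Sigma_h(k)|\le2|k|$, and the second difference of $(\sD_0\Sigma_h)\mathbf 1_{k>0}$ has $\ell_1$ norm at most $10$. There are at most $b$ values of $h$. Summing over them and applying $\mathsf E$ gives 2) and $s^2|\hat\Gamma|\lesssim1$. Part 2) also gives $|\hat\Gamma|\lesssim J^2$.

Next, $\hat T_h=\sin^2(h\omega/2)/\sin^2(\omega/2)\le\min\{h,2/s\}^2$. Summing two geometric series gives $\hat\Sigma=O(\vartheta^3)$. The largest available $h\le\pi/|\omega|$ satisfies $h\ge\vartheta/2$ and $\hat T_h\ge(2h/\pi)^2$, which gives the lower bound. Finally, $\sum_\omega\vartheta=O(J+P\log P)$.
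\end{IEEEproof}

\subsection{Differentially Private Sliding Path Refinement}

Let $\kappa$ be the density of a sum of $2b+3$ independent uniform variables on $[-1,1]$. It is supported in $[-3b,3b]$ and satisfies $\sum_j\kappa(t-j)=1$. Differentiation replaces one uniform factor by $\sD_0$, so $\kappa$ and its first $2b+1$ derivatives are continuous and bounded by $1$.

The protocol runs $b$ stages. Each starts from the output $\theta_0$ of the previous stage, and the first starts from $\theta_0=0$. A stage has $J\tau$ \emph{slots}, with $\tau$ slots in each window $k=1,\dots,J$. Slot $i$ in window $k_i$ receives a uniform time $t_i\in(k_i-1,k_i]$ and a uniformly random device. These choices are independent and public. The device fills the slot with its next unused record, whose loss we call $l_i$. If it has no record left, it uses $l_i=0$.

A sequence of coefficients $w_j\in\R^d$ defines a path, and a family of vectors $g_i$ defines a sequence:
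\begin{equation}\label{eq:path}
S_w(t)=\sum_j\kappa(t-j)w_j,\qquad
\theta_w(t)=\frac{J\big(\theta_0+S_w(t)-S_w(0)\big)}{J+t},\qquad
q[g]_j=\frac1\tau\sum_i\kappa(t_i-j)g_i .
\end{equation}
Only indices in $I=[-3b,J+3b]$ affect the path on $[0,J]$, and $q[g]$ is supported in $I$. Applying $\Gamma$ or $\Gamma\tran$ to such a sequence never wraps around the cycle.

At the start of a stage, device $m$ draws a secret sequence $\zeta^m\sim N(0,\frac{\sigma^2}M\Sigma\otimes\mathrm{Id}_d)$ and sets $g_i=0$ for each of its slots. Round $r=0,1,\dots,J+b^2$ has three steps.
\begin{enumerate}
\item \emph{Refine.} For each of its slots with age $r-k_i\in[0,b^2]$, the device sets
\[
g_i\leftarrow g_i+\mathrm{clip}\Big(\nabla l_i\big(\theta_{w^{r-1}}(t_i)\big)-g_i,\ 2e^{(1+k_i-r)/b}\Big),
\]
where $\mathrm{clip}(\cdot,c)$ is the projection onto the ball of radius $c$. Call the current values $g_i^r$.
\item \emph{Upload.} Let $q^{m,r}$ be the part of $q[g^r]$ that comes from the slots of device $m$. For each $j\in I_r:=I\cap[r-b^2-4b,\,r+4b]$, the device sends
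\[
Y_j^{m,r}=\zeta_j^m-\eta(\Gamma q^{m,r})_j+\nu_j^{m,r},\qquad
\nu_j^{m,r}\sim N\Big(0,\frac{\sigma^2}Me^{2(j-r)/b}\,\mathrm{Id}_d\Big),
\]
where the $\nu_j^{m,r}$ are independent.
\item \emph{Aggregate.} The server broadcasts $w_j^r=\sum_mY_j^{m,r}$ for $j\in I_r$. Earlier coefficients keep their last values.
\end{enumerate}
The stage outputs $\theta_{w^{J+b^2}}(J)$.

Let $g_i$ denote the final stored gradient. Clipping guarantees, for any losses and any broadcasts, that
\begin{equation}\label{eq:clip}
|g_i^r|\lesssim1,\qquad |g_i^r-g_i|\lesssim e^{(t_i-r)/b}\qquad\text{for all }r.
\end{equation}

\section{Design under Resource and Privacy Constraints}\label{sec:design}

\subsection{Resource Cost Model}

We adapt the cost model of \cite{hu}. A round in which a device exchanges at most $p\ge1$ vectors of $\R^d$ in each direction costs $pc_1$. One gradient evaluation on one record costs $c_2$.

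DP-SPR has $b(J+b^2+1)=\widetilde O(R)$ rounds, each with $O(b^2)$ vectors in either direction. A record is evaluated in $b^2+1$ consecutive rounds and can then be discarded. The cost per device is therefore $\widetilde O(c_1R+c_2n)$. All gradient evaluations within a round can be made in parallel.

\subsection{Privacy Loss Model}

\begin{theorem}\label{thm:priv}
If $a_1$ is large enough, DP-SPR is $\rho$-zCDP. This holds without convexity or smoothness.
\end{theorem}

\begin{IEEEproof}
A record fills at most one slot, say slot $i$ of device $m$. Fix the schedule, the earlier stages, and the data and noise of the other devices. Later stages are post-processing. The messages of device $m$ then have the form in Lemma~\ref{lem:gauss}.

Fix a transcript. Given the broadcasts, replacing the record changes only the stored gradient of slot $i$. Let $\delta^r$ be the change in $g_i^r$, let $\delta$ be its final value, and put $p=\Gamma\kappa(t_i-\cdot)$. The mean of $Y_j^{m,r}$ changes by $-\frac\eta\tau p_j\delta^r$. The same change is produced by shifting $\zeta_j^m$ by $-\frac\eta\tau p_j\delta$ and $\nu_j^{m,r}$ by $-\frac\eta\tau p_j(\delta^r-\delta)$. A linear map of a Gaussian vector cannot increase the Mahalanobis norm of a shift. So the squared norm in Lemma~\ref{lem:gauss} is at most
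\begin{equation}\label{eq:maha}
\frac{M\eta^2}{\sigma^2\tau^2}\Big(|\delta|^2\|p\|_{\Sigma^{-1}}^2+\sum_r\sum_{j\in I_r}p_j^2\,|\delta^r-\delta|^2e^{2(r-j)/b}\Big).
\end{equation}

The sequence $\kappa(t_i-\cdot)$ has $\ell_1$ norm one. By Lemma~\ref{lem:filter},
\[
\|p\|_{\Sigma^{-1}}^2\le\frac1P\sum_\omega\frac{|\hat\Gamma|^2}{\hat\Sigma}\lesssim\frac1P\sum_\omega\vartheta\lesssim1 .
\]
A term of the double sum vanishes unless $t_i-4b\le j\le r+4b$ and $r<k_i+b^2$. There are $O(b^4)$ such terms. Each has $|p_j|\lesssim1$, and \eqref{eq:clip} gives $|\delta^r-\delta|e^{(r-j)/b}\lesssim e^{(t_i-j)/b}\le e^4$. Thus \eqref{eq:maha} is at most $b^{c-2a_1}\rho$, with $c$ independent of $a_1$. Lemma~\ref{lem:gauss} completes the proof.
\end{IEEEproof}

\subsection{Optimization Framework}

In a \emph{first-order protocol}, a device accesses a record only by querying the value and gradient of its loss. It may make adaptive queries between rounds, keep any state, and randomize. The protocol \emph{reads in order} if each device first queries its records in their order of arrival. Given a budget $C_{th}$, the design problem is to determine
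\begin{equation}\label{eq:design}
\mathcal E^*=\inf_{\text{protocols}}\ \sup_{l,\,P_1,\dots,P_M}\ \text{excess risk}.
\end{equation}
The infimum is over $\rho$-zCDP first-order protocols that read in order and cost at most $C_{th}$ at every device.

\section{Convergence Analysis of DP-SPR}\label{sec:conv}

\begin{theorem}[Excess risk of DP-SPR]\label{thm:risk}
Suppose that the losses are convex, $G$-Lipschitz and $L$-smooth on $\R^d$, that $\rho\le1$, and that $n\ge6\lceil a_0\log\cN\rceil$. For every $R\ge1$ and all distributions $P_1,\dots,P_M$, the excess risk of DP-SPR is
\[
\widetilde O\Big(\frac{LD^2}{R^2}+GD\gamma_n+LD^2\gamma_n^2\Big).
\]
In particular, if $\alpha=GD\gamma_n$ and $L\le G^2/\alpha$, the choice $R=1+\lceil\sqrt{LD^2/\alpha}\rceil$ gives excess risk $\widetilde O(\alpha)$.
\end{theorem}

We analyze one stage, with $\theta_0$ and a comparator $|u|\le1$ fixed. For now we give every device an unlimited supply of records. Then the pairs $(t_i,l_i)$ are independent, $l_i$ is independent of $t_i$, and $\E l_i=\cL$. Put
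\[
\zeta=\sum_m\zeta^m,\quad \nu=\sum_m\nu^m,\quad q=q[g],\quad w=\zeta-\eta\Gamma q,\quad \theta=\theta_w,\quad v=\dot S_w-u/J .
\]
The run is a function of $\zeta$, $\nu$ and the pairs $(t_i,l_i)$.

Call a quantity \emph{negligible} if its absolute value is at most $(b\cN)^ce^{-b/c}$, with $c$ independent of $a_0$. For large $a_0$, each negligible quantity below is at most $\cN^{-2}$. By \eqref{eq:clip}, the sequences above and the broadcasts have second moments at most $(b\cN)^c$. By Cauchy--Schwarz, an event of negligible probability therefore contributes negligibly to the expectations that follow. The event
\[
\mathcal A=\big\{|\nu_j^r|\le\sigma e^{(j-r)/b}(\sqrt d+\sqrt{2b})\ \text{ for all $r$ and $j\in I_r$}\big\}
\]
fails with negligible probability, by Gaussian concentration.

We use three growth bounds, which follow from the support of $\kappa$ and part 2) of Lemma~\ref{lem:filter}. For arbitrary $\tilde g$, $\tilde q$ supported in $I$, and $\tilde w$,
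\begin{equation}\label{eq:growth}
\begin{aligned}
|\tilde g_i|\le e^{t_i/b}\ \text{ for all }i&\quad\Longrightarrow\quad|q[\tilde g]_j|\lesssim e^{j/b},\\
|\tilde q_j|\le e^{j/b}\ \text{ for all }j&\quad\Longrightarrow\quad|(\Gamma\tilde q)_j|\lesssim e^{j/b},\\
|\tilde w_j|\le e^{j/b}\ \text{ for }-3b\le j\le t+3b&\quad\Longrightarrow\quad|S_{\tilde w}(0)|+|S_{\tilde w}(t)|+|\dot S_{\tilde w}(t)|\lesssim e^{t/b}\quad(t\ge0).
\end{aligned}
\end{equation}

\subsection{Convergence of the Refinement}

\begin{lemma}\label{lem:picard}
On $\mathcal A$, clipping never changes its argument, and $\max_i|g_i-\nabla l_i(\theta(t_i))|\lesssim e^{-b}$. The expected distance from the output of the stage to $\theta(J)$ is negligible.
\end{lemma}

\begin{IEEEproof}
The coefficient $(\Gamma q[g^r])_j$ involves only slots with $k_i\le j+4b$. These are frozen by the last round in which index $j$ is sent. So every index released by round $r$ satisfies
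\begin{equation}\label{eq:wr}
w_j^r=\zeta_j-\eta(\Gamma q[g^r])_j+\nu_j^{\min\{r,\,j+b^2+4b\}} .
\end{equation}
On $\mathcal A$, \eqref{eq:clip} and \eqref{eq:growth} give $|w_j^r-w_j|\lesssim(\eta+\sigma\sqrt d)(e^{(j-r)/b}+e^{-b})$. Hence, for $t\in[0,J]$ with $t\le r+1$,
\begin{equation}\label{eq:close}
|\theta_{w^r}(t)-\theta(t)|\lesssim(\eta+\sigma\sqrt d)\big(e^{(t-r)/b}+e^{-b}\big).
\end{equation}

At ages $0$ and $1$ the clipping radius is at least $2$, so clipping is inactive. Suppose that it was inactive before some age $r-k_i\in[2,b^2]$. The proposed increment is then the difference of $\nabla l_i$ at $\theta_{w^{r-1}}(t_i)$ and $\theta_{w^{r-2}}(t_i)$. By \eqref{eq:close} and \eqref{eq:par}, its norm is $\lesssim b^{-a_2}e^{(k_i-r)/b}$. For large $a_2$ this is below the clipping radius. The other claims follow from \eqref{eq:close} with $r=k_i+b^2-1$ and with $r=J+b^2$.
\end{IEEEproof}

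\subsection{Time Reversal}

Ideally we would use the map $\zeta=w+\eta\Gamma q\mapsto w+\eta\Gamma\tran q$. The protocol computes only an approximate fixed point, and its errors may be amplified exponentially along the path. We therefore construct a nearby map that preserves volume exactly.

Fix $\mathcal F=(\nu,(t_i,l_i)_i)$, so that $q$ is a function of $\zeta$. For $o\in\R^d$, define
\[
Q_o(x)_j=\frac1\tau\sum_i\kappa(t_i-j)\,\nabla l_i\Big(\frac{J(\theta_0+S_x(t_i)-o)}{J+t_i}\Big).
\]

\begin{lemma}\label{lem:reverse}
For every $\mathcal F$ and $o$, there is a Lebesgue-measure-preserving bijection $\zeta\mapsto\zeta'$, jointly measurable in $(\zeta,\mathcal F,o)$, such that
\[
\|\zeta'-(\zeta+\eta\sD\Sigma q)\|\le(b\cN)^c\big(\|Q_o(w)-q\|+2^{-b}\big).
\]
\end{lemma}

\begin{IEEEproof}
Write $Q=Q_o$. It is the gradient of the function obtained by summing $\frac{J+t_i}{J\tau}l_i$ at the displayed arguments. It is supported in $I$, satisfies $\|Q\|\lesssim\sqrt J$, and has Lipschitz constant $\lesssim L$. The block $Q(x)_j$ depends only on the $x_k$ with $|k-j|\le6b$.

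Split $\eta\Gamma=A+B$, where $A$ contains the lags at most $8b^2$. Its operator norm satisfies $\|A\|\lesssim\eta$. For large $a_2$, \eqref{eq:par} gives $\|A\|\operatorname{Lip}(Q)\le1/2$. We compose three maps.

\emph{Step 1.} Set $\xi=\zeta-Bq$. The block $q_k$ is frozen by round $k+3b+b^2$, so it depends only on the $\zeta_j$ with $j\le k+b^2+7b\le k+8b^2$. Thus $(Bq)_j$ depends only on blocks of $\zeta$ strictly before $j$, and $\zeta\mapsto\xi$ is a shear.

\emph{Step 2.} Solve $x+AQ(x)=\xi$, and set $\xi'=x+A\tran Q(x)$. Both $\mathrm{Id}+AQ$ and $\mathrm{Id}+A\tran Q$ are bi-Lipschitz bijections. Almost everywhere, the derivative $H$ of $Q$ exists and is symmetric. At such points,
\[
\det(\mathrm{Id}+AH)=\det(\mathrm{Id}+HA\tran)=\det(\mathrm{Id}+A\tran H).
\]
By the change-of-variables formula for Lipschitz maps, $\xi\mapsto\xi'$ preserves Lebesgue measure.

\emph{Step 3.} Put $x^0=\xi'$ and $x^{p+1}=\xi'-A\tran Q(x^p)$, and set $\zeta'=\xi'+B\tran Q(x^b)$. Each iteration looks back by at most $7b$ indices. So $Q(x^b)_k$ depends only on the $\xi'_j$ with $j\ge k-7b^2-6b\ge k-8b^2$. It follows that $(B\tran Q(x^b))_j$ depends only on blocks of $\xi'$ strictly after $j$. Hence $\xi'\mapsto\zeta'$ is a shear in the reverse order.

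It remains to estimate the error. We have $w+Aq=\xi=x+AQ(x)$, so
\[
\|Q(x)-q\|\le\|Q(x)-Q(w)\|+\|Q(w)-q\|\le\tfrac12\|Q(x)-q\|+\|Q(w)-q\|.
\]
Thus $\|Q(x)-q\|\le2\|Q(w)-q\|$. The iteration in Step 3 contracts to $x$, so $\|x^b-x\|\le2^{-b}\|A\tran Q(x)\|$. Finally,
\[
\zeta'=\zeta-Bq-AQ(x)+A\tran Q(x)+B\tran Q(x^b).
\]
Replacing $Q(x)$ and $Q(x^b)$ by $q$ gives $\zeta-\eta(\Gamma-\Gamma\tran)q=\zeta+\eta\sD\Sigma q$, within the stated error.
\end{IEEEproof}

\subsection{The Effect of the Noise}

Fix a smooth function $\phi$, supported in $[-2,2]$, with $\phi(t)=t$ on $[-1,1]$. Encode the comparator by the sequence
\[
y_j=\frac{J+4b}J\,\phi\Big(\frac j{J+4b}\Big)u .
\]
Then $(\sD y)_j=u/J$ on $I$. Also $\|y\|^2\lesssim J$, $\|\partial y\|^2\lesssim J^{-1}$ and $\|\Delta y\|^2\lesssim J^{-3}$. Since $\vartheta^{-3}\le J^{-3}+Js^4$, Lemma~\ref{lem:filter} gives $\|y\|_{\Sigma^{-1}}^2\lesssim J^{-2}$. Define
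\[
W=\ip{q}{\sD(w-y)},\qquad V=\big(J\,\E\|\eta\,\partial\sD\Sigma q\|^2\big)^{1/2}.
\]

\begin{lemma}\label{lem:work}
For an absolute constant $c_*>0$,
\[
\E W+\tfrac{c_*}4\,\mu V^2\lesssim\mu,\qquad
\E\int_0^J|v(t)|\,dt\lesssim1+V+J\eta .
\]
\end{lemma}

\begin{IEEEproof}
Convolutions commute and $\sD$ is antisymmetric. Lemma~\ref{lem:filter} therefore gives
\[
\ip{q}{\sD\Gamma q}=\tfrac12\ip{q}{\sD(\Gamma-\Gamma\tran)q}=\tfrac12\|\sD q\|_\Sigma^2 .
\]
So $W=-\ip{\sD q}{\zeta-y}-\frac\eta2\|\sD q\|_\Sigma^2$. With $\bar\zeta=\zeta+\eta\sD\Sigma q$, this reads
\begin{equation}\label{eq:energy}
\|\bar\zeta-y\|_{\Sigma^{-1}}^2=\|\zeta-y\|_{\Sigma^{-1}}^2-2\eta W .
\end{equation}

Apply Lemma~\ref{lem:reverse} with $o=S_w(0)+e^{-b}Z$, where $Z$ is an independent standard Gaussian vector used only in this proof. By Lemma~\ref{lem:picard}, $\E\|Q_o(w)-q\|^2$ is negligible, and hence so is $\E\|\zeta'-\bar\zeta\|^2$. The capacity bound for a Gaussian channel limits the mutual information:
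\[
\mathrm I(\zeta;o\mid\mathcal F)\le\frac d2\log\Big(1+\frac{e^{2b}\,\E|S_w(0)|^2}d\Big)\lesssim d .
\]
A measure-preserving bijection preserves differential entropy $\mathrm h$, and $\zeta$ is independent of $\mathcal F$. For every probability density $p$, Gibbs' inequality therefore gives
\begin{equation}\label{eq:entropy}
-\E\log p(\zeta')\ge\mathrm h(\zeta'\mid\mathcal F,o)=\mathrm h(\zeta\mid\mathcal F,o)=\mathrm h(\zeta)-\mathrm I(\zeta;o\mid\mathcal F).
\end{equation}

Let $U=(c_*/J)\,\partial\tran\partial$. The symbol of $\Sigma U$ is $O(c_*\vartheta/J)$. For small $c_*$ it is at most $1/2$, and then $-\log\det(\mathrm{Id}-\Sigma U)\le2\operatorname{tr}(\Sigma U)\lesssim1$. Take for $p$ the Gaussian density with mean $y$ and covariance $\sigma^2(\Sigma^{-1}-U)^{-1}\otimes\mathrm{Id}_d$. Multiplying \eqref{eq:entropy} by $2\sigma^2$ gives
\[
\E\|\zeta\|_{\Sigma^{-1}}^2-\E\|\zeta'-y\|_{\Sigma^{-1}}^2+\frac{c_*}J\E\|\partial(\zeta'-y)\|^2\lesssim d\sigma^2\lesssim J^{-2}.
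\]
Since $\Sigma\succeq\mathrm{Id}$, replacing $\zeta'$ by $\bar\zeta$ changes the left side negligibly. Now use \eqref{eq:energy} and $\E\|\zeta-y\|_{\Sigma^{-1}}^2=\E\|\zeta\|_{\Sigma^{-1}}^2+\|y\|_{\Sigma^{-1}}^2$ to obtain
\begin{equation}\label{eq:work}
2\eta\,\E W+\frac{c_*}J\E\|\partial(\bar\zeta-y)\|^2\lesssim J^{-2}.
\end{equation}
We have $\E\|\partial\zeta\|^2=d\sigma^2\sum_\omega s^2\hat\Sigma\lesssim J^{-1}$, and
\[
\|\partial(\bar\zeta-y)\|^2\ge\tfrac12\|\eta\,\partial\sD\Sigma q\|^2-\|\partial(\zeta-y)\|^2 .
\]
Insert these in \eqref{eq:work} and divide by $2\eta=2/(\mu J^2)$. This proves the first claim.

For $0<|\omega|\le\pi/2$ we have $|\hat\sD|\ge|\sin\omega|\ge s/\sqrt2$. Also $1\lesssim s\vartheta$, because $s\ge4/P$. Hence $|\hat\Gamma|\lesssim\vartheta^2\lesssim|\hat\sD\hat\Sigma|$ at these frequencies. For $|\omega|>\pi/2$ we have $|\hat\Gamma|\lesssim1$, and $\hat\partial$ vanishes at $\omega=0$. Parseval's identity and $\|q\|^2\lesssim J$ give
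\[
J\,\E\|\partial w\|^2\lesssim J\,\E\|\partial\zeta\|^2+V^2+J\eta^2\,\E\|q\|^2\lesssim1+V^2+J^2\eta^2 .
\]
Since $\sum_j\kappa'(t-j)=0$, we have $|\dot S_w(t)|\lesssim\sum_{|j-t|\le3b+1}|(\partial w)_j|$. Cauchy--Schwarz gives the second claim.
\end{IEEEproof}

\subsection{The Effect of Sampling}

A record influences the point at which it is finally evaluated, so its gradient is biased. We control the bias by a stability argument in the manner of \cite{be}.

\begin{lemma}\label{lem:sample}
We have $\displaystyle\E\int_0^J\ip{\nabla\cL(\theta(t))}{v(t)}\,dt-\E W\lesssim\mu(1+V)$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:path}, $W=\frac1\tau\sum_i\ip{g_i}{(\sD S_w)(t_i)-u/J}$. By \eqref{eq:fd} and Lemma~\ref{lem:picard}, $\E W$ differs negligibly from
\begin{equation}\label{eq:emp}
\frac1\tau\sum_i\E\ip{\nabla l_i(\theta(t_i))}{v(t_i)} .
\end{equation}

Fix $i$. Use primes for the run in which $(t_i,l_i)$ is replaced by an independent copy and all noise is kept. The event $\mathcal A$ is the same for both runs. On this event, we claim that all released coefficients satisfy
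\begin{equation}\label{eq:stab}
|w_j^r-w_j'^{\,r}|\le\beta e^{(j-t_i)/b}\qquad\text{for some }\beta\lesssim\eta/\tau .
\end{equation}
Assume this for the rounds before $r$. Clipping is inactive, so by \eqref{eq:growth} the two stored gradients of any other slot $i'$ differ by $\lesssim L\beta e^{(t_{i'}-t_i)/b}$. The replaced slot changes $q[g^r]_k$ by at most $2/\tau$, and only when $|k-t_i|\le3b+1$. Then \eqref{eq:wr} and \eqref{eq:growth} give
\[
|w_j^r-w_j'^{\,r}|\le b^c\eta\,(L\beta+1/\tau)\,e^{(j-t_i)/b}.
\]
For large $a_2$ we have $b^c\eta L\le1/2$, and the induction closes with $\beta=2b^c\eta/\tau$.

In the last round the difference in \eqref{eq:stab} equals $w_j-w_j'$ on $I$. So $|\theta(t_i)-\theta'(t_i)|+|v(t_i)-v'(t_i)|\lesssim\eta/\tau$ on $\mathcal A$. Passing to the primed path therefore changes the inner product in \eqref{eq:emp} by $\lesssim\frac\eta\tau(1+L|v'(t_i)|)$.

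The primed run is independent of $(t_i,l_i)$ and has the law of the original run. Thus
\[
\E\ip{\nabla l_i(\theta'(t_i))}{v'(t_i)}=\E\int_{k_i-1}^{k_i}\ip{\nabla\cL(\theta)}{v}\,dt,\qquad
\E|v'(t_i)|=\E\int_{k_i-1}^{k_i}|v|\,dt .
\]
Sum over $i$ and use Lemma~\ref{lem:work}. Up to a negligible term, the difference to be bounded is
\[
\lesssim\frac\eta\tau\big(J+L(1+V+J\eta)\big).
\]
By \eqref{eq:par}, $L\eta\le1$, $\eta J/\tau\lesssim\gamma^2/\mu\le\mu$, and $\eta L/\tau\lesssim L\gamma^2/(\mu J)\le\gamma\le\mu$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:risk}]
By \eqref{eq:path}, $\theta(0)=\theta_0$ and $(J+t)\dot\theta+\theta=J\dot S_w$. Convexity gives
\[
\frac d{dt}\Big[(J+t)\big(\cL(\theta)-\cL(u)\big)\Big]
=\cL(\theta)-\cL(u)+\ip{\nabla\cL(\theta)}{J\dot S_w-\theta}
\le J\ip{\nabla\cL(\theta)}{v}.
\]
Integrate over $[0,J]$, divide by $J$, and apply Lemmas~\ref{lem:work} and~\ref{lem:sample}:
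\[
2\big(\E\cL(\theta(J))-\cL(u)\big)-\big(\cL(\theta_0)-\cL(u)\big)
\le b^c\mu(1+V)-\tfrac{c_*}4\mu V^2\lesssim\mu .
\]
By Lemma~\ref{lem:picard}, the same holds with the output of the stage in place of $\theta(J)$. Since $\cL(0)-\cL(u)\le1$, the excess risk after $b$ stages is at most $2^{-b}+b^c\mu$.

We now remove the unlimited supply of records. Over all stages, the number of slots of a device is binomial with mean at most $n/6$. It exceeds $n$ with probability at most $2^{-n}\le2^{-6b}$. The actual and idealized runs therefore agree except with negligible probability, and both outputs have second moment at most $(b\cN)^c$.

Finally, if $J<R$ then $L/J^2\lesssim L\gamma^2$. Hence $\mu=\widetilde O(\gamma+L\gamma^2+L/R^2)$, and undoing the normalization proves the theorem.
\end{IEEEproof}

Theorem~\ref{thm:risk} also covers nonsmooth losses with a computable proximal map, such as the hinge loss used in \cite{hu}. Replace each loss by its Moreau envelope with smoothness $L=G^2/\alpha$, which changes it by at most $\alpha/2$. The excess risk is then $\widetilde O(\alpha)$ after $\widetilde O(1+GD/\alpha)$ rounds, with $\widetilde O(1)$ proximal evaluations per record.

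\section{Solution of the Design Problem}\label{sec:solution}

\subsection{Lower Bounds}

Part 1) below follows the Fisher information method of \cite{cai}. Part 2) combines the chain of \cite{arjevani} with the random rotation of \cite{ws}. We give proofs because we need both bounds in the present model.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item If $\rho\le1$ and $\gamma_n\le\min\{1,LD/G\}$, every $\rho$-zCDP protocol with $n$ records per device has worst-case excess risk at least $cGD\gamma_n$.
\item If $M\ge2$, $LD/G\le R$ and $d\ge CR^3\log(2MKR)$, every first-order protocol with $R$ rounds and at most $K$ queries per device has worst-case excess risk at least $cLD^2/R^2$. The protocol need not be private, and its messages may have any length.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Part 1).} Let $a=\gamma/2$. Let each record $z\in\{\pm1\}^d$ have independent coordinates with mean $\beta\in[-a,a]^d$. Use
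\[
l(\theta;z)=\tfrac12\big(\psi(\theta)-\ip{\theta}{z}/\sqrt d\big),\qquad
\psi(\theta)=\max_{|p|\le1}\big(\ip{p}{\theta}-|p|^2/(2a)\big).
\]
This loss is convex, $1$-Lipschitz and $a/2$-smooth. The risk is minimized at $\beta/(a\sqrt d)$, which lies in the unit ball. Put $\hat\beta=\sqrt d\,\nabla\psi(\hat\theta)$. By smoothness, the excess risk is at least $\E|\nabla\cL(\hat\theta)|^2/a=\E|\hat\beta-\beta|^2/(4ad)$.

Let $x_{m,i}$ be the score for $\beta$ of record $i$ at device $m$. It is centered, with covariance at most $\frac43\mathrm{Id}$. Let $Y$ be the transcript, including public randomness, and put $U_m(Y)=\E[\sum_ix_{m,i}\mid Y]$. The likelihood of a transcript factors over devices, so their datasets remain independent given $Y$. The $U_m$ are therefore uncorrelated, and the Fisher information of $Y$ has trace $\sum_m\E|U_m|^2$.

Let $Y'$ be the transcript after resampling record $(m,i)$. Then $\ip{x_{m,i}}{U_m(Y')}$ has mean zero and second moment at most $\frac43\E|U_m|^2$. Given the two datasets, the $\chi^2$ divergence between $Y$ and $Y'$ is at most $e^{2\rho}-1$. Cauchy--Schwarz gives
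\[
\E|U_m|^2=\sum_i\E\ip{x_{m,i}}{U_m(Y)}\le n\sqrt{\tfrac43(e^{2\rho}-1)\,\E|U_m|^2}.
\]
Also $\E|U_m|^2\le\frac43nd$. The trace is thus $O(M\min\{n^2\rho,nd\})=O(d/\gamma^2)$.

With the product cosine-squared prior on $[-a,a]^d$, the van Trees inequality \cite{gill} states that $\E|\hat\beta-\beta|^2\ge d^2/(T+\pi^2d/a^2)$ for any uniform bound $T$ on this trace. The right side is $\Omega(d\gamma^2)$, as required.

\emph{Part 2).} Let $k=R+1$ and $\delta=k^{-3/2}/4$, and let $e_1,\dots,e_k$ be a uniformly random orthonormal system. Put $x_0(\theta)=k^{-1/2}$ and $x_i(\theta)=\ip{e_i}{\theta}$. \emph{Link $i$} is the constraint $|x_{i-1}(\theta)-x_i(\theta)|\le\delta$. For $p\in\{0,1\}$, let $\mathcal K_p$ be the set on which all links of parity $p$ hold, and define
\[
h_p(\theta)=\tfrac12\max\{\operatorname{dist}(\theta,\mathcal K_p),\,2|\theta|-3\},\qquad
l_p(\theta)=\min_{\theta'}\big(h_p(\theta')+\tfrac L2|\theta-\theta'|^2\big).
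\]
Each $l_p$ is convex, $1$-Lipschitz and $L$-smooth. Every record of device $m$ has the loss $l_{m\bmod2}$. The unit vector $k^{-1/2}\sum_ie_i$ has risk zero.

Consider a modified run in which round $r$ uses only the links $i\le r$. By induction, the state before round $r$ depends only on $e_1,\dots,e_{r-1}$. Links of equal parity involve disjoint sets of vectors. So the queries of a device in round $r$, and their proximal points $\theta'$, depend only on vectors that precede all those in its omitted links.

If $|\theta'|\ge4$, the term $2|\theta'|-3$ determines $h_p(\theta')$ with or without the omitted links. If $|\theta'|<4$, concentration on the sphere shows that each later vector has $|\ip{e_i}{\theta'}|\le\delta/2$, except with probability $2e^{-(d-k)\delta^2/128}$. The omitted links then hold at $\theta'$. Their normals are orthogonal to those of the retained links, so they do not change $h_p(\theta')$. Omitting links can only decrease $h_p$. Hence in both cases $\theta'$ is also the true proximal point, and the query is answered correctly.

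By a union bound, with probability at least $1/2$ the two runs coincide and the output satisfies $|\hat\theta|\ge4$ or $|x_k(\hat\theta)|\le\delta/2$. In the second case the violations of the $k$ links sum to at least $k^{-1/2}/2$. This gives $\sum_p\operatorname{dist}(\hat\theta,\mathcal K_p)^2\ge1/(8k^2)$. In both cases $h_p(\hat\theta)\ge1/(8k)$ for some $p$.

Since $h_p$ is nonnegative and $1$-Lipschitz, $l_p\ge\min\{h_p/2,Lh_p^2/8\}$. At least a third of the devices have each parity, and $L\le R$. The expected excess risk is therefore $\Omega(L/R^2)$, and some fixed orthonormal system attains this bound.
\end{IEEEproof}

\subsection{The Optimal Trade-off}

\begin{theorem}\label{thm:design}
Let $\rho\le1$, $R=\lfloor C_{th}/c_1\rfloor$, $K=\lfloor C_{th}/c_2\rfloor$ and $k=\min\{n,K\}$. Assume that $R,k\ge b^7$ and $LD/G\le1/\gamma_k$. Then the value of \eqref{eq:design} satisfies
\[
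\mathcal E^*=\widetilde O\Big(\frac{LD^2}{R^2}+\frac{GD}{\sqrt{Mk}}+\frac{GD\sqrt d}{k\sqrt{M\rho}}\Big).
\]
If also $M\ge2$, $\gamma_k\le LD/G\le R$ and $d\ge CR^3\log(2MKR)$, then $\mathcal E^*$ is at least a constant times the same expression.
\end{theorem}

\begin{IEEEproof}
Run DP-SPR with round parameter $\lfloor R/b^7\rfloor$ on the first $\lfloor k/b^3\rfloor$ records of each device. Communication and computation then each cost at most $C_{th}/2$. Theorems~\ref{thm:priv} and~\ref{thm:risk} give the upper bound.

Conversely, an admissible protocol has at most $R$ rounds, makes at most $K$ queries per device, and reads only the first $k$ records. The assumptions imply $\gamma_k\le1$, so both parts of Theorem~\ref{thm:lower} apply.
\end{IEEEproof}

Under these conditions, dividing the resource budget equally between communication and computation is optimal up to logarithms, whatever the privacy budget. The privacy term is $GD\sqrt d/(k\sqrt{M\rho})$, the same as for estimating one mean from the records that the devices can afford to read.

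\section{Conclusion}\label{sec:conc}

For convex Lipschitz losses on $\R^d$ with smoothness $L\le G^2/\alpha$, heterogeneous devices can reach the private minimax rate $\alpha$ with the rounds, message lengths and gradient counts of non-private accelerated learning, all up to logarithms. Under the conditions of Theorem~\ref{thm:design}, this determines the best accuracy for given resource and privacy budgets.

The results are theoretical. The power of the logarithm is large and has not been optimized, and we report no experiments. The lower bound on rounds needs high dimension. We have not treated general constraint sets, or nonsmooth losses that are accessible only through subgradients.

\end{document}
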